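# Personalized Federated Learning under Local Supervision: Worst-Case Rates and the Role of Reversibility

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSimSup is a personalized federated learning method that mixes the models of idle clients with those of similar active clients. Mixing has full strength for $CT^\gamma$ of the $T$ rounds and then decays. For smooth nonconvex losses with bounded gradients and $\gamma<1/2$, the known bound on each client's average squared gradient norm is $O(T^{-1/2}+T^{2\gamma-1}\log T)$. We determine the exact worst-case order for every fixed connected similarity network, under the same assumptions and learning rates, with uniform client sampling and a common initial model. It is $T^{-1/2}$ for $\gamma\le1/4$. For $1/4<\gamma<3/4$, it is $T^{\gamma-3/4}$ if the mean aggregation weights are reversible, and $\min\{1,T^{2\gamma-1}\}$ otherwise. The first two rates hold without bounded gradients. In the remaining case, dropping that assumption allows superpolynomial divergence. Finally, we show that fixing the normalization of the weights in advance makes every connected network reversible. At the recommended value $\gamma=3/7$, this improves the guarantee from $T^{-1/7}\log T$ to $T^{-9/28}$ and removes the need for bounded gradients.

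## 1. Introduction

Federated learning trains models on data that remain with their owners [2]. When the clients' distributions differ, a single model may serve them poorly. Personalized federated learning (pFL) therefore keeps one model per client. A basic question is how long these models can be mixed without preventing each client from fitting its own loss.

Liu *et al.* [1] study this question for FedSimSup. Each client has a private supervisor and an inter-learning model. The server mixes the inter-learning models with strength $\beta_t=\min\{1,(CT^\gamma/t)^2\}$ in round $t$. Their main theorem bounds every client's average squared gradient norm by

$$O\big(T^{-1/2}+T^{2\gamma-1}\log T\big),\qquad 0<\gamma<1/2, \tag{1}$$

assuming bounded gradients. (The logarithmic term is printed with a minus sign in [1, Eq. (18)]. That would make the bound negative for $\gamma\ge1/4$ and large $T$, so we read it with a plus sign.) Their experiments favor long collaboration, with $\gamma=3/7$. There the bound is only $T^{-1/7}\log T$.

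We show that the true rate depends on whether the mean aggregation weights are reversible, a property that does not appear in (1). Throughout, the network is fixed and connected, sampling is uniform, the inter-learning models start at a common point, and the learning rates are those of [1]. Losses are smooth and bounded below, and the gradient noise has bounded variance. We make three contributions.

- **Exact rates.** With bounded gradients, we prove matching upper and lower bounds for every network and every $\gamma<3/4$. The logarithm in (1) can always be removed. For $\gamma>1/4$, the exponent can be improved if and only if the network is reversible.
- **The role of bounded gradients.** The assumption can be dropped at no cost in the order if $\gamma\le1/4$, or if $\gamma<3/4$ and the network is reversible. On every non-reversible network with $1/4<\gamma<3/4$, dropping it allows superpolynomial divergence.
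- **A faster aggregation rule.** Normalizing the weights over the sampled clients can destroy reversibility. A normalization computed once restores it. This gives the rate $T^{-1/2}+T^{\gamma-3/4}$ on every connected network, without bounded gradients, and extends convergence from $\gamma<1/2$ to $\gamma<3/4$.

## 2. Related Work

**Convergence of pFL.** To our knowledge, (1) is the only earlier guarantee for FedSimSup. Other analyses fall into several groups. *Partial personalization* [4, 5] covers alternating updates of private and shared parameters, with stationarity in the shared block measured for the average loss. *Regularization* methods [6, 7] are analyzed through a penalized objective. *Gradient weighting* [8] gives guarantees for a target client's own loss, using peer gradients evaluated at the target's model. None of these bounds a client's own gradient under the model mixing considered here. Training alone gives $O(T^{-1/2})$ [3], so our rates measure the optimization cost of collaboration.

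**Lyapunov functions for mixing.** With symmetric weights, decentralized gradient descent is gradient descent on a loss with a quadratic disagreement penalty. This view appears in Yuan *et al.* [9], and Zeng and Yin [10] use it for nonconvex losses. We combine it with the *Moreau envelope* technique of Davis and Drusvyatskiy [11], which has also been used in decentralized optimization [12]. The cycle criterion for reversibility [13] and the sector constant [14] come from the theory of Markov processes.

**Failure of convergence.** Saddle-point dynamics can fail on directed graphs [15]. Decentralized methods can diverge when the local gradients are not Lipschitz [16], and consensus flows on surfaces can behave pathologically [17]. In physics, non-reciprocal coupling is known to produce persistent rotation [18]. Our lower bound uses such a rotation. It works with globally smooth losses, for every non-reversible network, and for the actual random iteration.

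## 3. Method

### 3.1. Problem Formulation

There are $n\ge2$ clients. Client $i$ has $m_i>0$ samples, parameters $x_i=(s_i,\theta_i)$ and a differentiable loss $f_i$. Here $s_i$ is the supervisor and $\theta_i$ is the inter-learning model. All inter-learning models start at the same $\theta^0$. The similarities satisfy $s_{ij}=s_{ji}\in[0,1]$, and the graph with edges $\{s_{ij}>0\}$ is connected.

With $|\cdot|$ the Euclidean norm, we study

$$\mathcal G_i=\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla f_i(x_i^t)|^2 .$$

The criterion in [1] counts the $\theta$-block twice, which changes it by a factor of at most two.

### 3.2. FedSimSup Algorithm

Fix $1\le K\le n-1$, $\eta\in(0,1)$ and $C,\gamma>0$. Put

$$r=\frac Kn,\qquad h=\frac{\eta}{L\sqrt T},\qquad H=CT^\gamma,\qquad \beta_t=\min\{1,H^2/t^2\},\quad\beta_0=1,$$

where $L$ is the smoothness constant of Sec. 4.1.

In round $t$, the server draws a uniform $K$-subset $\mathcal N_t$, independently of the past. Each sampled client takes $\tau_s$ SGD steps of size $h/\tau_s$ in $s_i$, followed by $\tau_\theta$ steps of size $h/\tau_\theta$ in $\theta_i$. Call the result $(\tilde s_i^t,\tilde\theta_i^t)$. For the other clients, this pair equals $x_i^t$. Then $s_i^{t+1}=\tilde s_i^t$ and

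$$\theta_i^{t+1}=\tilde\theta_i^t+\beta_t\sum_jW_{ij}^t(\tilde\theta_j^t-\tilde\theta_i^t). \tag{2}$$

The weight $W_{ij}^t$ is zero unless $i\notin\mathcal N_t$ and $j\in\mathcal N_t$. In that case, the rule of [1] is

$$W_{ij}^t=\lambda_i(\mathcal N_t)\frac{s_{ij}}{\sum_{k\in\mathcal N_t}s_{ik}},\qquad \lambda_i(\mathcal N)=\frac{\sum_{k\in\mathcal N}m_k}{\sum_{k\in\mathcal N}m_k+Km_i}, \tag{3}$$

with $0/0=0$. Let $\lambda_i$ be the maximum of $\lambda_i(\mathcal N)$ over $K$-subsets not containing $i$, and let $\lambda=\max_i\lambda_i<1$.

### 3.3. Reversibility and Fixed Normalization

Let $Z_i$ be the sum of the $K$ largest similarities $s_{ik}$ with $k\ne i$. We propose replacing (3) by

$$W_{ij}^t=\lambda_i\,s_{ij}/Z_i\qquad(i\notin\mathcal N_t,\ j\in\mathcal N_t). \tag{4}$$

This changes neither the schedule, the local training nor the communication. Under both rules, $\sum_jW_{ij}^t\le\lambda_i$.

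A *network* consists of $n$, $K$, the sample sizes, the similarities and one of the two rules. Write $a_{ij}=\mathbb EW_{ij}^t$ and $a_i=\sum_ja_{ij}$. The $a_{ij}$ are the rates of an irreducible Markov chain. Hence the solutions of

$$\sum_i\pi_ia_{ij}=\pi_ja_j\quad\text{for all }j \tag{5}$$

are the multiples of one positive probability vector $\pi$. The network is *reversible* if $\pi_ia_{ij}=\pi_ja_{ji}$ for all $i,j$.

**Proposition 1** (Reversible Networks)**.** *Rule (4) is always reversible. Rule (3) is reversible if $K\in\{1,n-1\}$. If $2\le K\le n-2$ and the sample sizes are equal, rule (3) is non-reversible for almost every $(s_{ij})_{i<j}\in(0,1)^{n(n-1)/2}$. These non-reversible choices include cosine similarities of label distributions.*

Two network constants enter our bounds. On $\mathbb R^n$ with inner product $\sum_i\pi_iy_iz_i$, define $(\mathcal Ly)_i=\sum_ja_{ij}(y_i-y_j)$. Let $S$ and $A$ be its symmetric and antisymmetric parts. By (5),

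$$\mathcal E(y):=\langle y,Sy\rangle=\tfrac12\sum_{i,j}\pi_ia_{ij}|y_i-y_j|^2 .$$

Let $\rho$ be the smallest positive eigenvalue of $S$. Let the *sector constant* $\omega$ be the least number such that

$$|\langle z,Ay\rangle|\le\omega\sqrt{\mathcal E(y)\mathcal E(z)}\quad\text{for all }y,z.$$

It is finite because $\ker S$ consists of the constant vectors, which $A$ annihilates. It is zero exactly when the network is reversible.

## 4. Convergence Analysis of FedSimSup

### 4.1. Assumptions

We use the assumptions of [1], with the same numbering. Each is imposed on all clients.

**Assumption 1** (Bounded Loss)**.** *$f_i\ge F^*$. We let $\Delta$ be an upper bound on all the gaps $f_i(x_i^0)-F^*$.*

**Assumption 2** (Smoothness)**.** *Each of $\nabla_sf_i$ and $\nabla_\theta f_i$ is $L$-Lipschitz in each of $s$ and $\theta$.*

**Assumption 3** (Bounded Gradient)**.** *$|\nabla_sf_i|\le G$ and $|\nabla_\theta f_i|\le G$ everywhere.*

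**Assumption 4** (Unbiasedness)**.** *Each stochastic block gradient is unbiased, given the past and the current set of clients.*

**Assumption 5** (Bounded Variance)**.** *Its variance under the same conditioning is at most $\sigma^2$.*

We write $\bar\sigma^2=\sigma^2(1/\tau_s+1/\tau_\theta)$.

### 4.2. Main Theorem

Fix a network, the parameters $\eta,C,\gamma,\tau_s,\tau_\theta$, and constants $L,\Delta,G>0$ and $\sigma\ge0$. Let $\mathcal R_i(T)$ be the supremum of $\mathcal G_i$ over all dimensions, losses, initial points and gradient estimators that satisfy the stated assumptions. All proofs are in Secs. 6 and 7.

**Theorem 1** (Worst-Case Convergence of FedSimSup)**.** *Suppose Assumptions 1, 2, 4 and 5 hold. For every client $i$, the order of $\mathcal R_i(T)$ as $T\to\infty$ is as follows. The implied constants may depend on all the fixed quantities.*

| Network | Assumption 3 | $0<\gamma\le\frac14$ | $\frac14<\gamma<\frac34$ |
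|---|---|---|---|
| reversible | imposed or not | $\Theta(T^{-1/2})$ | $\Theta(T^{\gamma-3/4})$ |
| non-reversible | imposed | $\Theta(T^{-1/2})$ | $\Theta(\min\{1,T^{2\gamma-1}\})$ |
| non-reversible | not imposed | $\Theta(T^{-1/2})$ | $\exp(T^{\Theta(1)})$ |

*The first row applies to every network under rule (4). For $\gamma\ge3/4$, we have $\mathcal R_i(T)=\Omega(1)$ in all three rows.*

For example, take $\gamma=3/7$ and assume bounded gradients. Guaranteeing $\mathcal G_i\le\epsilon$ takes $\Theta(\epsilon^{-7})$ rounds on a non-reversible network. After switching to rule (4), it takes $\Theta(\epsilon^{-28/9})$ rounds.

Theorem 1 follows from the next three results. The first sharpens (1) on all networks.

**Theorem 2** (Bounded Gradients)**.** *Suppose Assumptions 1 to 5 hold, $Lh\le1/16$ and $H\ge1$. There is an absolute constant $c$ such that every client satisfies*

$$\mathcal G_i\le c\left[\frac{\Delta}{rhT}+Lh\bar\sigma^2+(G^2+\bar\sigma^2)\frac{\lambda_iH^2+H/r}{T}\right].$$

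The second needs no bound on the gradients or on the heterogeneity of the clients.

**Theorem 3** (Unbounded Gradients)**.** *Suppose Assumptions 1, 2, 4 and 5 hold. Run the algorithm with any $0<h\le1/(16L)$ and any nonincreasing sequence $\beta_t\in(0,1]$. There is a constant $c$, depending only on $r$ and $\lambda$, such that*

$$\sum_i\pi_i\mathcal G_i\le c\,e^{c\Xi}\,(\Delta+Lh^2T\bar\sigma^2)\,\frac{1+\sum_{t<T}\min\{Lh,\beta_t\}}{hT},$$

*where*

$$\Xi=L^2h^2T+\sum_{t<T}\min\{Lh\beta_t,\,L^2h^2/\rho\}+\sum_{t<T}\min\{\beta_t,\,\omega^2Lh\}.$$

For the schedule of Sec. 3.2, comparison with an integral gives $\sum_t\min\{b,\beta_t\}\le1+2H\sqrt b$ for all $b\ge0$. The fraction in Theorem 3 is therefore $O(T^{-1/2}+T^{\gamma-3/4})$. For $H\ge1$, we also get

$$\Xi\le1+\eta^2+\min\{3\eta CT^{\gamma-1/2},\,\eta^2/\rho\}+2\omega C\sqrt\eta\,T^{\gamma-1/4}. \tag{6}$$

For reversible networks and $\gamma\le1/2$, the bound on the $\pi$-average thus depends on the network only through $r$ and $\lambda$.

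**Theorem 4** (Lower Bounds)**.** *Fix the quantities listed before Theorem 1. For all large $T$, there are instances with exact gradients that have the following properties.*

*(a) For any network, any $\gamma>0$ and any given client $i$: Assumptions 1 to 5 hold and $\mathcal G_i=\Omega(T^{-1/2}+\min\{1,T^{\gamma-3/4}\})$.*

*(b) For any non-reversible network and $1/4<\gamma<3/4$: Assumptions 1 to 5 hold and $\mathcal G_i=\Omega(\min\{1,T^{2\gamma-1}\})$ for all clients at once.*

*(c) For the same networks and $\gamma$ as in (b): Assumptions 1, 2, 4 and 5 hold and $\mathcal G_i\ge\exp(T^{\alpha/17})$ for all clients, where $\alpha=\min\{2\gamma-\frac12,\frac32-2\gamma\}$.*

The two exponents have different origins. Reversible aggregation is, on average, a gradient step on a disagreement penalty. It competes with local training until $\beta_t\approx Lh$, which takes about $T^{\gamma+1/4}$ rounds. Non-reversible aggregation can instead push the clients outward along spiral valleys of their losses. For $\gamma\le1/2$, they end up so far apart that even weak mixing keeps their gradients large for about $T^{2\gamma}$ rounds.

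## 5. Conclusion

For a fixed connected network, we have found the exact worst-case order of FedSimSup under its original assumptions and learning rates. For $1/4<\gamma<3/4$, reversibility decides both the exponent and whether bounded gradients are needed. A fixed normalization secures the better case.

These results concern stationarity, not test accuracy. The hard losses may depend on $T$. They are also unrelated to the similarities, as Assumptions 1 to 5 permit. In the divergent case, our bounds $\exp(T^{\alpha/17})$ and $\exp(O(T^{\gamma-1/4}))$ do not match, and the exact speed of divergence remains open.

## 6. Appendix: Proofs of the Upper Bounds

From now on we take $F^*=0$. By Assumption 2, each block gradient is $\sqrt2L$-Lipschitz in $(s,\theta)$, and $\nabla f_i$ is $2L$-Lipschitz.

### 6.1. Local Training

**Lemma 1.** *Let $Lh\le1/16$. Suppose a sampled client starts at $x$ and local training moves it by $u$. Put $g=\nabla f_i(x)$ and $Q_i^2=|g|^2+\bar\sigma^2$. Given the past and $\mathcal N_t$,*

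$$\mathbb E|u|^2\le4h^2Q_i^2,\qquad|\mathbb Eu+hg|\le4Lh^2Q_i,$$

$$\mathbb Ef_i(x+u)\le f_i(x)-\tfrac h2|g|^2+8Lh^2\bar\sigma^2 .$$

*Proof.* Let $M<\infty$ be the largest $L^2$ distance from $x$ to an intermediate or final iterate. Each such displacement is the sum of three parts.

- The steps taken with the fixed gradient $g$ contribute a deterministic vector of norm at most $h|g|$. For the final iterate it equals $-hg$.
- The noise contributes a martingale sum of second moment at most $h^2\bar\sigma^2$.
- The change of the gradient contributes at most $\sqrt2LhM$ in $L^2$ in each block, hence at most $2LhM$ in total.

The first two parts are orthogonal in $L^2$. So $M\le hQ_i+2LhM$, which gives $M\le2hQ_i$. Also $|\mathbb Eu+hg|\le2LhM\le4Lh^2Q_i$. By smoothness,

$$\mathbb Ef_i(x+u)\le f_i(x)+\langle g,\mathbb Eu\rangle+L\,\mathbb E|u|^2\le f_i(x)-h|g|^2+8Lh^2Q_i^2 .$$

The last claim follows because $8Lh\le1/2$. ∎

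### 6.2. Proof of Theorem 2

In this subsection, $\lesssim$ hides absolute constants. Put $\hat G^2=2G^2+\bar\sigma^2$ and $b=2h\hat G$. Let $M_t$ be the largest $L^2$ norm of $\theta_j^t-\theta^0$ and $s_j^t-s_j^0$ over all $j$.

Condition on $\mathcal N_t$, which is independent of $x^t$. By Lemma 1, the new norms of a sampled client are at most $M_t+b$. Since (2) is a convex combination, those of an idle client are at most $M_t+\beta_tb$. Hence

$$M_{t+1}^2\le M_t^2+(r+\beta_t)(2bM_t+b^2).$$

Induction gives $M_t\le b\big(1+\frac32\sum_{k<t}(r+\beta_k)\big)$. Set $t_1=\lceil\lambda_iH^2+H/r\rceil$. Since $\sum_k\beta_k\le3H$,

$$M_t+b\lesssim rh\hat G\,t\qquad(t\ge t_1).$$

Let $\delta_t=\theta_i^{t+1}-\tilde\theta_i^t$ and $g_t=\nabla f_i(x_i^t)$. For $t\ge t_1$,

$$\mathbb E|\delta_t|^2\le4\lambda_i^2\beta_t^2(M_t+b)^2\lesssim(rh\hat G\lambda_iH^2/t)^2 .$$

Apply Lemma 1 when $i$ is sampled and smoothness when it is idle. Using $|g_t||\delta_t|\le\frac{rh}4|g_t|^2+\frac1{rh}|\delta_t|^2$, we get

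$$\mathbb Ef_i(x_i^{t+1})\le\mathbb Ef_i(x_i^t)-\frac{rh}4\mathbb E|g_t|^2+8rLh^2\bar\sigma^2+\frac2{rh}\mathbb E|\delta_t|^2 .$$

Suppose $t_1<T$. Assumption 3 gives $\mathbb Ef_i(x_i^{t_1})\le\Delta+2GM_{t_1}\lesssim\Delta+rh\hat G^2t_1$. Summing the descent inequality yields

$$\sum_{t_1\le t<T}\mathbb E|g_t|^2\lesssim\frac\Delta{rh}+Lh\bar\sigma^2T+\hat G^2\Big(t_1+\frac{\lambda_i^2H^4}{t_1}\Big).$$

The last bracket is at most $2t_1$. The rounds before $t_1$ contribute at most $\hat G^2t_1$, which also settles the case $t_1\ge T$. Dividing by $T$ proves the theorem. ∎

### 6.3. Proof of Theorem 3

In this subsection, implied constants depend only on $r$ and $\lambda$.

**Step 1: the Lyapunov function.** A client's fresh update also reaches the idle clients in the same round. To account for this, define the weights $w_i^t=1+\beta_ta_i/r$. They are nonincreasing in $t$. They lie in $[1,1/r]$ because $a_i\le1-r$. For $x=(x_i)_i$, put

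$$\|x\|_t^2=\sum_i\pi_i\big(w_i^t|s_i|^2+|\theta_i|^2\big),\qquad F_t(x)=\sum_i\pi_iw_i^tf_i(x_i).$$

In this inner product, $\nabla F_t$ has components $(\nabla_sf_i,\,w_i^t\nabla_\theta f_i)$. It is $\Lambda$-Lipschitz with $\Lambda=2L/r$. Since $F_t\ge0$, it follows that $\|\nabla F_t\|_t^2\le2\Lambda F_t$.

Let $\mathcal L$, $S$ and $A$ act coordinatewise on the $\theta$-block and as zero on the $s$-block, and extend $\mathcal E$ accordingly. The sector inequality remains valid by Cauchy–Schwarz. Let $\mathcal L_t$ be defined like $\mathcal L$, with $W_{ij}^t$ in place of $a_{ij}$. For fixed $x$,

$$\mathbb E\|\mathcal L_tx\|_t^2\le2\lambda\mathcal E(x),\qquad\rho\mathcal E(x)\le\|Sx\|_t^2\le2\mathcal E(x),\qquad\|\mathcal L^*x\|_t^2\le18\mathcal E(x). \tag{7}$$

The first bound is Cauchy–Schwarz in each row. The second holds because the spectrum of $S$ lies in $\{0\}\cup[\rho,2]$. The third follows from these two, Jensen's inequality and $\mathcal L^*=2S-\mathcal L$.

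With $\kappa_t=\beta_t/(rh)$, define

$$V_t(x)=\min_y\Big\{F_t(y)+\frac{\kappa_t}2\mathcal E(y)+\Lambda\|x-y\|_t^2\Big\}.$$

The minimized function is strongly convex. We have $0\le V_{t+1}\le V_t$ pointwise. The common initialization gives $V_0(x^0)\le\Delta/r$.

**Step 2: bounds at the minimizer.** Fix $t$, condition on the past, and drop the index $t$ except on $\mathcal L_t$. Let $x=x^t$, let $y$ be the minimizer, and put $z=x-y$ and $V=V_t(x)$. Then

$$\nabla F(y)+\kappa Sy=2\Lambda z. \tag{8}$$

Each of $F(y)$, $\frac\kappa2\mathcal E(y)$ and $\Lambda\|z\|^2$ is at most $V$. So (8) gives $\|\kappa Sy\|^2\lesssim LV$, while (7) gives $\|\kappa Sy\|^2\le4\kappa V$. Also, by (8), $\|\nabla F(x)\|\le3\Lambda\|z\|+\|\kappa Sy\|$. Thus $g=(\nabla f_i(x_i))_i$ satisfies

$$\|g\|^2\le\|\nabla F(x)\|^2\lesssim L^2\|z\|^2+\min\{L,\kappa\}V\lesssim LV. \tag{9}$$

From $\mathcal E(y)\le2V/\kappa$ and $\mathcal E(y)\le\|Sy\|^2/\rho$, we also get

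$$\mathcal E(y)\lesssim V\min\Big\{\frac h\beta,\ \frac{Lh^2}{\rho\beta^2}\Big\}. \tag{10}$$

**Step 3: one round.** Let $u_i$ be the local displacement of client $i$, which is zero for idle clients. Write $u_i^\theta$ for its $\theta$-block. By (2),

$$d:=x^{t+1}-x=-\beta\mathcal L_tx+v,\qquad v_i=u_i+\beta\Big(0,\sum_jW_{ij}u_j^\theta\Big).$$

Put $Q^2=\|g\|^2+\bar\sigma^2$. Lemma 1, Cauchy–Schwarz in each row and (5) give $\mathbb E\|v\|^2\lesssim h^2Q^2$. They also give

$$\mathbb Ev_i=-rhg_i-\beta h\Big(0,\sum_ja_{ij}g_j^\theta\Big)+e_i,\qquad|e_i|\le4Lh^2\Big(Q_i+\sum_ja_{ij}Q_j\Big),$$

so that $\|e\|\lesssim Lh^2Q$. By the choice of the weights $w_i$, this reads

$$\mathbb Ev=-rh\nabla F(x)+\beta h\mathcal Lg+e.$$

Since $\mathcal Lx=\mathcal Lz+Sy+Ay$, we obtain

$$\mathbb Ed=-\beta\mathcal Lz-\beta Ay-rh\big(\kappa Sy+\nabla F(x)\big)+\beta h\mathcal Lg+e .$$

By (8) and smoothness, $\langle z,\kappa Sy+\nabla F(x)\rangle\ge\Lambda\|z\|^2$.

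For the second moment, write $d=-\beta\mathcal L_tz+(v-\beta\mathcal L_ty)$. Apply Young's inequality with factor $2-\lambda$ on the first term. With $\epsilon=(1-\lambda)^2$, (7) gives

$$\mathbb E\|d\|^2\le2(1-\epsilon)\beta\mathcal E(z)+O\big(h^2Q^2+\beta^2\mathcal E(y)\big).$$

Combining these estimates,

$$\begin{aligned}\mathbb E\|z+d\|^2-\|z\|^2\le{}&-2\epsilon\beta\mathcal E(z)-4Lh\|z\|^2+O\big(h^2Q^2+\beta^2\mathcal E(y)\big)\\&+2\beta h|\langle\mathcal L^*z,g\rangle|+2\|z\|\|e\|+2\beta|\langle z,Ay\rangle| .\end{aligned}$$

We bound the three cross terms by Young's inequality.

- By (7), the first is at most $\epsilon\beta\mathcal E(z)+O(h^2Q^2)$.
- The second is at most $Lh\|z\|^2+O(h^2Q^2)$.
- By the sector inequality, the third is at most $\epsilon\beta\mathcal E(z)+O(\omega^2\beta\mathcal E(y))$. Since (7) implies $\|Ay\|^2\le8\mathcal E(y)$, it is also at most $Lh\|z\|^2+O(\beta^2\mathcal E(y)/(Lh))$.

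Use $y$ as a trial point in the definition of $V_t(x^{t+1})$, and use $V_{t+1}\le V_t$. Together with (9) and (10), this gives

$$\mathbb EV_{t+1}(x^{t+1})\le(1+c\xi_t)V-L^2h\|z\|^2+cLh^2\bar\sigma^2,$$

where

$$\xi_t=L^2h^2+\min\{Lh\beta_t,L^2h^2/\rho\}+\min\{\beta_t,\omega^2Lh\}.$$

**Step 4: summation.** Let $U_t=\mathbb EV_t(x^t)+L^2h\sum_{k<t}\mathbb E\|z^k\|_k^2$. Then $U_{t+1}\le(1+c\xi_t)U_t+cLh^2\bar\sigma^2$, and hence

$$\max_{t\le T}U_t\lesssim e^{c\Xi}(\Delta+Lh^2T\bar\sigma^2).$$

Summing the middle bound in (9) over $t$ gives

$$T\sum_i\pi_i\mathcal G_i\lesssim\frac1h\Big(1+\sum_{t<T}\min\{Lh,\beta_t\}\Big)\max_{t\le T}U_t .$$

This is the claimed bound. ∎

## 7. Appendix: Lower Bounds and Remaining Proofs

In this section $T$ is large, and implied constants may depend on the fixed quantities. All parameters start at zero. We fix three auxiliary functions.

- $\chi:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,1]$ and equals $0$ on $[2,\infty)$.
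- $\varphi(z)=\int_0^z\chi$ for $z\ge0$.
- $\psi\ge0$ is smooth, has compact support and equals $2-s$ on $[-1,1]$.

### 7.1. Proof of Theorem 4(a)

First take $f_j(s,\theta)=\frac\Delta2\psi(s/D)$ for all $j$, with $D=\sqrt{\Delta hT}$. Since $D\to\infty$, the assumptions hold. The slope on $[0,D]$ is $-\Delta/(2D)$, so a supervisor travels at most $D/2$. Hence $\mathcal G_i=\Delta/(4hT)=\Omega(T^{-1/2})$. This settles the case $\gamma\le1/4$.

For $\gamma>1/4$, take $\theta\in\mathbb R$ and $f_j=\ell\varphi\big(\frac12(\theta-b_j)^2\big)$, where $b_i=1$ and $b_j=0$ for $j\ne i$. The assumptions hold for a small constant $\ell>0$. All iterates stay in $[0,1]$, where the losses are quadratic.

Put $h'=1-(1-\ell h/\tau_\theta)^{\tau_\theta}=\Theta(h)$ and $u_j^t=\mathbb E\theta_j^t$. Then

$$u_j^{t+1}-u_j^t=rh'(b_j-u_j^t)+\beta_t\sum_ka_{jk}\big(u_k^t+h'(b_k-u_k^t)-u_j^t\big). \tag{11}$$

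Let $N=\lfloor\frac12\min\{H/\sqrt h,T\}\rfloor$ and $I=[N,2N)$. We have $hN\to\infty$ and $\beta_N\ge h$. On $I$, we have $\beta_N/4\le\beta_t\le\beta_N$. Set

$$X=\sum_{t\in I}(1-u_i^t),\qquad X'=\sum_{t\in I}\sum_{k\ne i}u_k^t.$$

By (5) and (11), the increment of $\sum_j\pi_ju_j^t$ is $h'\sum_k\pi_k(r+\beta_ta_k)(b_k-u_k^t)$. The increments over $I$ sum to at least $-1$, so $X'=O(X+1/h)$. Summing (11) over $I$ with $j=i$ gives

$$\tfrac14a_i\beta_N(N-X)\le1+rh'X+\beta_NX' .$$

Thus $N=O(X+1/h)$, and so $X=\Omega(N)$. By Jensen's inequality and Cauchy–Schwarz,

$$\mathcal G_i\ge\frac{\ell^2X^2}{NT}=\Omega(N/T)=\Omega(\min\{1,T^{\gamma-3/4}\}).\qquad∎$$

### 7.2. Spiral Losses

We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and write $\iota$ for the imaginary unit. The next lemma is the only place where non-reversibility is used.

**Lemma 2.** *If the network is non-reversible, there is a real antisymmetric matrix $B$ with $\sum_ja_{ij}(B_{ij}-1)=1$ for all $i$.*

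*Proof.* It suffices to show that $B\mapsto(\sum_ja_{ij}B_{ij})_i$ maps the antisymmetric matrices onto $\mathbb R^n$. If it does not, some $y\ne0$ is orthogonal to its range. This means $y_ia_{ij}=y_ja_{ji}$ for all $i,j$. Summing over $i$ shows that $y$ solves (5), so $y$ is a nonzero multiple of $\pi$. The network is then reversible, a contradiction. ∎

Fix $\mu>0$ so small that the Hermitian matrix $I+\iota\mu B$ is positive definite. It is then the Gram matrix of linearly independent unit vectors $v_1,\dots,v_n\in\mathbb C^n$. Put

$$\zeta=\mu+\iota,\qquad\nu=\frac\mu{1+\mu^2},\qquad\Gamma_i(p)=e^{\zeta p}v_i\quad(p\in\mathbb R).$$

For $i\ne j$, we have $v_i^*v_j=\iota\mu B_{ij}$. Therefore, for real $|u|\le1$,

$$\operatorname{Re}\big[\zeta^{-1}(e^{\zeta u}v_i^*v_j-1)\big]=\nu(B_{ij}-1)+O(u^2). \tag{12}$$

There is no linear term because $\operatorname{Re}v_i^*v_j=0$. This keeps small sampling errors from being amplified.

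**Lemma 3.** *There is a constant $\delta\in(0,1/4)$ with the following properties. For $P\in\mathbb R$, let $d_i(\theta)$ be the distance from $\theta$ to the arc $\mathcal A_i=\Gamma_i((-\infty,P])$. All constants below are independent of $P$.*

*(i) If $\operatorname{dist}(\theta,\Gamma_i(\mathbb R))<2\delta|\theta|$, the nearest point $\Gamma_i(p_i(\theta))$ of the spiral is unique. On this set, $p_i$ is smooth, and its derivatives of order $k=1,2$ are $O(|\theta|^{-k})$. Its differential at $\Gamma_i(q)$ is $m\mapsto\operatorname{Re}(\zeta^{-1}e^{-\zeta q}v_i^*m)$.*

*(ii) If $d_i(\theta)<2\delta|\theta|$, the unique nearest point of $\mathcal A_i$ is $\Gamma_i(\min\{p_i(\theta),P\})$.*

*(iii) There is a function $D_i\ge0$, with $D_i(0)=0$ and an $O(1)$-Lipschitz gradient, that equals $d_i^2/2$ wherever $d_i<\delta|\theta|$. The gradient of $\varphi(D_i)$ is $O(1)$ and $O(1)$-Lipschitz.*

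*Proof.* Multiplication by $e^{\zeta p}$ is a similarity that shifts the parameter of the spiral. For (i) and (ii), we may therefore assume $|\theta-v_i|<4\delta$, and in (ii) also $P\ge0$.

At $\theta=v_i$, the function $p\mapsto|\theta-\Gamma_i(p)|^2$ has second derivative $2|\zeta|^2$ at $p=0$. For small $\delta$, it is thus uniformly strongly convex on a fixed interval $J$ around $0$. We also have $|v_i-\Gamma_i(p)|\ge|1-e^{\mu p}|$. So, after decreasing $\delta$, every $p$ with $|\theta-\Gamma_i(p)|<4\delta$ lies in the interior of $J$.

Strong convexity now gives uniqueness and (ii). The implicit function theorem gives smoothness, and scaling gives the derivative bounds. Differentiating the first-order condition at a point of the spiral gives the differential $\langle\Gamma_i'(q),m\rangle/|\Gamma_i'(q)|^2$, which is the stated formula.

For (iii), put $D_i=\frac12d_i^2\,\chi\big(d_i^2/(\delta^2|\theta|^2)\big)$ for $\theta\ne0$. It vanishes wherever $d_i\ge\sqrt2\delta|\theta|$. On the set in (ii), the gradient of $d_i^2/2$ is $\theta-\Gamma_i(\min\{p_i,P\})$. On that set, $d_i^2$ is therefore $O(|\theta|^2)$, and its gradient is $O(|\theta|)$ and locally $O(1)$-Lipschitz. The product and chain rules give the same three bounds for $D_i$ away from the origin. Hence $\nabla D_i$ is globally $O(1)$-Lipschitz.

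Finally, $D_i\ge0$ implies $|\nabla D_i|^2=O(D_i)$. Since $\varphi'$ and $\varphi''$ vanish on $[2,\infty)$, the claim on $\varphi(D_i)$ follows. ∎

### 7.3. Proof of Theorem 4(b) and (c)

Each supervisor acts as a counter. It holds the inter-learning model near the origin until about round $t_0$ and then releases it onto the spiral. Aggregation carries the model to the end of the arc by about round $t_1$.

**Step 1: scales.** Put

$$\varepsilon=T^{-\alpha/4},\qquad Y=\varepsilon^{-1/4},\qquad t_1=\lfloor\tfrac14\min\{H^2,T\}\rfloor,\qquad w(k,t)=\sum_{k\le l<t}\beta_l,$$

where an empty sum is zero. These choices give

$$Y\le T^{1/32},\qquad t_1/H=\Omega(T^{1/4}),\qquad\beta_{t_1}/h=\Theta(\varepsilon^4),\qquad ht_1=\Omega(\varepsilon^{-4}).$$

For $H\le t\le t_1$,

$$w(t,t_1)\ge H^2(1/t-1/t_1)\ge4(t_1/t-1). \tag{13}$$

Let $t_0$ be the largest integer with $w(t_0,t_1)\ge Y$. Then $w(t_0,t_1)\le Y+1$, and (13) gives $t_0\ge t_1/Y$. Consequently

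$$t_0\ge8H,\qquad ht_0\ge1/\varepsilon,\qquad\beta_t\le\varepsilon^3h\quad\text{for }t\ge t_0/2. \tag{14}$$

Let $R=Mh/\beta_{t_1}$ and $P=\mu^{-1}\log R$. For part (b), $M$ is a small constant chosen in Step 4. For part (c), $M=e^{\mu\nu Y/2}$. Define the reference phase and radius by

$$P_t=P-\nu\,w(\max\{t,t_0\},t_1),\qquad R_t=e^{\mu P_t}.$$

Both are nondecreasing. The initial radius $R_0=O(\varepsilon^{-4}e^{-\mu\nu Y/2})$ is smaller than every fixed power of $1/T$. By (13) and the boundedness of $x^2e^{-4\mu\nu(x-1)}$ on $[1,\infty)$,

$$\beta_tR_t/h=O(M)\qquad(t\ge t_0/2). \tag{15}$$

**Step 2: losses.** Let $E_i=\varphi(D_i)$ in part (b) and $E_i=D_i$ in part (c). Put $b=h/(\tau_sT)$ and $s_*=\lfloor rt_0\rfloor\tau_sb$. For $s\in\mathbb R$ and $\theta\in\mathbb C^n$, define

$$J_i(\theta)=\chi\Big(\frac{|\theta|^2}{9R_0^2}\Big)\Big(\tfrac12|\theta-\Gamma_i(P_0)|^2-E_i(\theta)\Big),$$

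$$f_i(s,\theta)=\frac{\psi(s)}T+\ell\Big[E_i(\theta)+\chi\Big(\frac{3(s-s_*)}b\Big)J_i(\theta)\Big].$$

The bracket is a convex combination of nonnegative functions. The function $J_i$ is $O(R_0^2)$, and its gradient is $O(R_0)$ and $O(1)$-Lipschitz. Since $R_0\le b$, the product term has a bounded, $O(1)$-Lipschitz gradient. Also $f_i(0,0)\to0$. So a small constant $\ell>0$, independent of $M$, ensures Assumptions 1 and 2, and in part (b) also Assumption 3.

At points of $b\mathbb Z\cap[0,1]$, we have $\partial_sf_i=-1/T$. Every supervisor step therefore increases $s$ by exactly $b$, and $s$ stays in $[0,h]$.

Let $T_i$ be the round in which client $i$ is sampled for the $(\lfloor rt_0\rfloor+1)$-th time. In earlier rounds, its $\theta$-steps use the loss $\frac\ell2|\theta-\Gamma_i(P_0)|^2$, provided $|\theta|<3R_0$. From round $T_i$ on, they use $\ell E_i$.

**Step 3: a good event.** We use Hoeffding's inequality [19]. It states that a sum of independent variables with ranges of lengths $l_k$ deviates from its mean by at least $u$ with probability at most $2\exp(-2u^2/\sum l_k^2)$. With probability $1-o(1)$, the following hold for all $i,j$.

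- (E1) Client $i$ is sampled at least $r|I|/2$ times in every interval $I$ of at least $1/h$ rounds.
- (E2) $|T_i-t_0|\le\sqrt{t_0}\log T$.
- (E3) For all $t_0/2\le k\le t\le T$, we have $\big|\sum_{k\le l<t}\beta_l(W_{ij}^l-a_{ij})\big|\le\varepsilon(1+w(k,t))$.

Indeed, there are $O(T^2)$ conditions. Their individual failure probabilities are $e^{-\Omega(1/h)}$, $e^{-\Omega(\log^2T)}$ and at most $2e^{-1/\varepsilon}$, respectively. The last bound uses $\sum\beta_l^2\le\varepsilon^3w(k,t)$.

We work on this event, and the rest of the proof is deterministic. By (E2) and (14), we have $3t_0/4<T_i<2t_1$, and the sum of the $\beta_l$ between $T_i$ and $t_0$ is at most $\varepsilon$.

**Step 4: the clients follow the spirals.** Put $q_i^t=P_0$ for $t<T_i$, and $q_i^t=\min\{p_i(\theta_i^t),P\}$ for $t\ge T_i$. Let $d_i^t=|\theta_i^t-\Gamma_i(q_i^t)|$. Thus $d_i^t$ is the distance to the point $\Gamma_i(P_0)$ before time $T_i$, and to the whole arc afterwards.

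We claim that, for $t_0/2\le t\le T$ and all $i$, these quantities are defined and

$$d_i^t\le C_1\beta_tR_t/h,\qquad|q_i^t-P_t|\le\sqrt\varepsilon. \tag{16}$$

The constant $C_1$ will depend only on $\ell$ and $r$. By (14), the first bound implies $d_i^t\le\varepsilon R_t$. In part (b), we use (15) to choose $M$ so small that it also implies $d_i^t<1$. We prove (16) by induction, assuming it at all times in $[t_0/2,t)$.

*Distances.* In every round $k<t$, local training moves $\theta_i$ along the segment toward $\Gamma_i(q_i^k)$. It multiplies the distance by $(1-\ell h/\tau_\theta)^{\tau_\theta}\le e^{-\ell h}$. To see this, consider three ranges of $k$.

- For $k<t_0/2$, all iterates remain in the ball of radius $R_0$, by convexity. The quadratic loss applies there.
- For $t_0/2\le k<T_i$, we have $R_k\le2R_0$. So (16) keeps the segment inside the ball of radius $3R_0$.
- For $k\ge T_i$, (16) keeps the segment in the region where $E_i=d_i^2/2$. Moving toward a nearest point does not change that nearest point.

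In each range, all models have norm at most $2R_k$. Aggregation therefore moves a model by at most $4\beta_kR_k$. The switch at time $T_i$ from a point to the arc cannot increase the distance. Hence

$$d_i^{k+1}\le e^{-\ell h\mathbf 1[i\in\mathcal N_k]}d_i^k+4\beta_kR_k,\qquad d_i^0=R_0 .$$

By (E1), any $m$ consecutive rounds contain at least $\frac r2(m-1/h)$ participations of client $i$. Thus

$$d_i^t\le O(R_t)\Big(e^{-\ell rht/2}+\sum_{k<t}\beta_ke^{-\ell rh(t-k)/2}\Big).$$

The terms with $k\ge t/2$ sum to $O(\beta_t/h)$, since $\beta_k\le4\beta_t$. The other terms total at most $(T+1)e^{-\ell rht/4}$, which is $o(\beta_t/h)$ by (14). This determines $C_1$ and proves the first bound in (16). Moreover, $\theta_i^t$ lies within $O(\varepsilon R_{t-1})$ of $\Gamma_i(q_i^{t-1})$ whenever $t\ge T_i$, so $q_i^t$ is defined.

*Phases.* Write $p_i^k=p_i(\theta_i^k)$. Suppose $T_i\le k<t$ and client $i$ is idle in round $k$. Its displacement is

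$$\beta_k\sum_jW_{ij}^k\big(\Gamma_j(q_j^k)-\Gamma_i(q_i^k)\big)+O(\varepsilon\beta_kR_k).$$

The whole move stays within $O(\varepsilon R_k)$ of $\Gamma_i(q_i^k)$. Apply Lemma 3(i) and then (12), using $|q_j^k-q_i^k|\le2\sqrt\varepsilon$. This gives

$$p_i^{k+1}-p_i^k=\nu\beta_k\sum_jW_{ij}^k(B_{ij}-1)+O(\varepsilon\beta_k). \tag{17}$$

If client $i$ is sampled, $q_i$ does not change. In that case (17) holds trivially, provided $q_i^k<P$. In all cases, a round $k\ge T_i$ changes $q_i$ by $O(\varepsilon)$.

Now let $T_i\le k\le k'\le t$, and suppose $q_i^l<P$ for $k\le l<k'$. Summing (17) and using (E3) and Lemma 2,

$$p_i^{k'}-p_i^k=\nu w(k,k')+O\big(\varepsilon(1+w(k,k'))\big). \tag{18}$$

We distinguish three cases.

1. *$t<T_i$.* Then $q_i^t=P_0=P_t+O(\varepsilon)$ by Step 3.

2. *$t\ge T_i$, and $q_i^k<P$ for all $T_i\le k<t$.* By (16) at time $T_i-1$ and the one-round bounds above, $\theta_i^{T_i}$ is within $O(\varepsilon R_0)$ of $\Gamma_i(P_0)$. So $p_i^{T_i}=P_0+O(\varepsilon)$. With $w=w(T_i,t)$, (18) gives
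$$p_i^t=P_0+\nu w+O(\varepsilon(1+w)).$$
Since $p_i^t\le P+O(\varepsilon)$ and $P-P_0=O(Y)$, we have $w=O(Y)$. By Step 3, $P_t=\min\{P,P_0+\nu w\}+O(\varepsilon)$. Hence $q_i^t=P_t+O(\varepsilon Y)$.

3. *$q_i^k=P$ for some $k\in[T_i,t)$.* Case 2, applied at the first such time, gives $P_t\ge P-O(\varepsilon Y)$. Now let $k\le t$ be the last time with $q_i^k=P$. If $k<t$, then $q_i^{k+1}\ge P-O(\varepsilon)$. Applying (18) from $k+1$ to $t$ gives $q_i^t\ge P-O(\varepsilon)$, because $\nu-O(\varepsilon)>0$. If $k=t$, this bound is immediate. Again $q_i^t=P_t+O(\varepsilon Y)$.

The constants are uniform in $t$, and $\varepsilon Y=\varepsilon^{3/4}=o(\sqrt\varepsilon)$. This completes the induction.

**Step 5: the gradients are large.** Let $I=[2t_1,3t_1)$ and $w=w(2t_1,3t_1)$. Then $w\ge t_1\beta_{t_1}/9\ge4/9$. Throughout these rounds, (16) keeps the model of each client $j$ within $O(\sqrt\varepsilon R)$ of $\Gamma_j(P)$.

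Fix $i$. By linear independence, there is a fixed $u\in\mathbb C^n$ with $u^*v_i=0$ and $u^*v_j=1$ for $j\ne i$. Put $\phi(\theta)=\operatorname{Re}(e^{-\iota P}u^*\theta)$. Then $\phi(\Gamma_i(P))=0$, and $\phi(\Gamma_j(P))=R$ for $j\ne i$.

By (E3), aggregation during $I$ increases $\phi(\theta_i)$ by at least

$$\frac R2\sum_{t\in I}\beta_t\sum_jW_{ij}^t\ge\frac{a_iRw}4 .$$

The net change of $\phi(\theta_i)$ is only $O(\sqrt\varepsilon R)$. So local training must move $\theta_i$ a total distance $\Omega(Rw)=\Omega(Mht_1)$. In a round $t\in I$, it moves $\theta_i$ by at most $\ell hd_i^t=h|\nabla_\theta f_i(x_i^t)|$. Cauchy–Schwarz now gives

$$\sum_{t\in I}|\nabla_\theta f_i(x_i^t)|^2=\Omega(M^2t_1).$$

The good event has probability $1-o(1)$. Hence $\mathcal G_i=\Omega(M^2\min\{1,T^{2\gamma-1}\})$ for every $i$. With constant $M$, this is (b). With $M^2=\exp(\mu\nu T^{\alpha/16})$, it implies (c). ∎

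### 7.4. Proof of Proposition 1

Under rule (4),

$$a_{ij}=\frac{K(n-K)}{n(n-1)}\,\frac{\lambda_is_{ij}}{Z_i}\qquad(i\ne j).$$

This is reversible with $\pi_i\propto Z_i/\lambda_i$. For $K=n-1$, the two rules coincide. For $K=1$, rule (3) gives $a_{ij}=\mathbf 1[s_{ij}>0]\,m_j/(n(m_i+m_j))$, which is reversible with $\pi_i\propto m_i$.

Now let $2\le K\le n-2$, with equal sample sizes. Up to a common positive factor, rule (3) gives

$$a_{ij}=\mathbb E\,\frac{s_{ij}}{s_{ij}+\sum_{k\in\mathcal S}s_{ik}},$$

where $\mathcal S$ is a uniform $(K-1)$-subset of the clients other than $i$ and $j$. Reversibility forces $a_{12}a_{23}a_{31}-a_{21}a_{32}a_{13}=0$. The left side is a rational function of the similarities, so it suffices to show that it is not identically zero.

Set $s_{12}=s_{14}=1/2$, and let all other similarities be equal and tend to zero. Put $q=(K-1)/(n-2)\in(0,1)$. In the limit,

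$$a_{12}=1-\frac q2,\qquad a_{21}=1,\qquad a_{23}=\frac{1-q}K,\qquad a_{31}=a_{32}=\frac1K,$$

$$a_{13}=\frac{\Pr(2,4\notin\mathcal S)}K\le\frac{(1-q)^2}K .$$

The limit of the rational function is therefore at least $q(1-q)/(2K^2)>0$.

Finally, all choices with $\sum_{j\ne i}s_{ij}\le1$ for every $i$ are cosine similarities of label distributions. Give each pair $\{i,j\}$ its own label, with weight $\sqrt{s_{ij}}$ at both clients. Give client $i$ a private label of weight $(1-\sum_{j\ne i}s_{ij})^{1/2}$, and normalize each client's weights to sum to one. These choices have positive measure, so they include non-reversible ones. ∎

### 7.5. Proof of Theorem 1

If $\omega=0$ or $\gamma\le1/4$, then $\Xi=O(1)$ by (6). Dividing the bound of Theorem 3 by $\pi_i$ gives $\mathcal R_i=O(T^{-1/2}+T^{\gamma-3/4})$, without Assumption 3. Theorem 4(a) gives the matching lower bound, with Assumption 3. This proves the first row and the first column of rates. Theorem 4(a) also gives the claim for $\gamma\ge3/4$.

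Now let the network be non-reversible and $1/4<\gamma<3/4$. With Assumption 3, Theorem 2 and the trivial bound $\mathcal G_i\le2G^2$ match Theorem 4(b). Without it, Theorem 4(c), Theorem 3 and (6) give

$$\exp(T^{\alpha/17})\le\mathcal R_i(T)\le\exp\big(O(T^{\gamma-1/4})\big).$$

The statement about rule (4) follows from Proposition 1. ∎
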